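# When Is Data a Natural Monopoly?

Claude

*Autonomous unpublished manuscript*

### The Exact Value of Fragmented Data in Sparse Prediction

**Abstract**

Can firms that hold different parts of a dataset obtain its economies of scope and scale by communicating instead of merging? I study an outcome that depends on finitely many independent covariates through any known law with finite variance and finite mutual information. Each covariate is hidden among $d$ candidates, the sample size is $\alpha\log d$, and $d\to\infty$. For every division of the data into disjoint blocks, every $b\ge 0$, and all but finitely many $\alpha$, I find the exact limiting value of the best interactive protocol that uses $d^{b+o(1)}$ bits.

With $d^{o(1)}$ bits: (i) firms that split the covariates reach the least Nash equilibrium of a coordination game whose global optimum a monopolist reaches; (ii) firms that split the sample generically do no better than the largest of them alone; and (iii) there is a unique finest split of the relevant covariates that matches the monopolist at all generic sample sizes. In the Gaussian linear model, (i) extends to large samples with many relevant covariates. In that model a monopolist can explain almost all the variance while a duopoly explains none unless it exchanges $d^{1-\epsilon}$ bits.

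**JEL Classification:** C11, D83, L12, L22.

**Keywords:** Value of Data, Natural Monopoly, Economies of Scope, Communication Complexity.

## 1 Introduction

Economies of scope are a leading argument for concentrating data. Colla Rizzi (2025) gives them a statistical foundation, the *House Party Effect*: each covariate removes noise from the estimation of all the others. He closes with a question in the spirit of Hayek (1945). Does prediction require that dispersed data be brought together, or can a decentralized mechanism do the same job?

Complementarity alone does not answer this. Separate firms can exchange forecasts, residuals, gradients, or selected records. A merger creates an efficiency of its own only if no such exchange can replicate it. The relevant benchmark is therefore the value of the data under the best possible protocol.

I compute this benchmark when the hard part of prediction is finding out which covariates matter. Finitely many independent covariates affect the outcome, possibly nonlinearly, and each is hidden among $d$ irrelevant look-alikes. The sample size is $\alpha\log d$, the scale at which discovery becomes possible. Firms hold disjoint blocks of the data, cooperate fully, and have unlimited computing power. Only the number of bits they exchange is limited.

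Theorem 1 gives the exact limiting value for every ownership structure and every budget $d^{b+o(1)}$, outside finitely many values of $\alpha$. An optimal protocol is simple: firms take turns posting shortlists of candidates, and the shortlisted columns are disclosed. No other protocol does better, however many rounds it uses. Three conclusions follow for budgets of $d^{o(1)}$ bits.

First, *splitting the covariates creates a coordination failure*. Let $J(A)$ be the mutual information between the outcome and a set $A$ of relevant covariates. A monopolist discovers the set that maximizes
$$\alpha J(A)-|A|.$$
A fragmented industry discovers the least Nash equilibrium of the game in which each firm chooses its own part of $A$ and all receive this payoff. The firms' interests coincide. The failure arises because no firm can tell which of its candidates to talk about.

Second, *splitting the sample destroys economies of scale*. The industry discovers only what its largest member would discover alone.

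Third, *data firms have natural boundaries*. The relevant covariates fall into clusters. A split matches the monopolist at all generic sample sizes if and only if it cuts no cluster (Theorem 2).

I then turn to the Gaussian linear model. Theorem 3 extends the first conclusion to samples of any size that is large relative to the number of relevant covariates, with $d$ growing arbitrarily slowly. The applications give a hazard-rate test for natural monopoly and the sharp amount of extra data needed to offset a breakup.

**Related Literature.** The question and the linear model come from Colla Rizzi (2025). His agent knows which covariates are relevant, which corresponds to $d=1$; my results concern large $d$. Carballa-Smichowski et al. (2025) compare data sharing with analytics sharing, and Dasaratha, Ortner, and Zhu (2025) study buyers who combine firms' models. These papers fix the form of exchange. I optimize over it, in the tradition of Mount and Reiter (1974) and Nisan and Segal (2006).

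The monopoly benchmark, Lemma 2, is a variant of known results on support recovery (Aksoylar, Atia, and Saligrama 2017; Scarlett and Cevher 2017) and on maximal decodable sets (Motahari and Khandani 2011). Hiding one relevant column in each group of candidates follows Joseph and Barron (2012).

For split samples, Shamir (2014), Braverman et al. (2016), and Dagan and Shamir (2018) prove communication lower bounds for finding sparse signals, and Amiraz, Krauthgamer, and Nadler (2022) give protocols with sublinear communication. For split covariates, Auddy, Cai, and Chakraborty (2026) study minimax rates under privacy constraints. To my knowledge, the exact value as a function of the sample constant, the communication exponent, and the ownership structure was not known, even in the linear model.

The proof of Theorem 1 combines the cut-and-paste property of protocols (Bar-Yossef et al. 2004; Braverman et al. 2016) with the deletion method for upper tails (Janson and Ruciński 2004). Theorem 3 uses the density-restoring partition of Göös, Pitassi, and Watson (2017) and a selection penalty of the kind proposed by Foster and George (1994). The lattice arguments follow Topkis (1979), and the clusters come from the principal partition of a supermodular function (see Fujishige 1980).

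## 2 Model Setup

### 2.1 Data-Generating Process

There are $k$ *factors*, $K=\{1,\dots,k\}$. The real variables $(x_1,\dots,x_k,y)$ have a known joint law.

**Assumption 1.** The $x_j$ are independent, $\mathbb E[y]=0$, $\operatorname{Var}[y]<\infty$, and $I(x_K;y)<\infty$.

For $A\subseteq K$, define the information and the predictive value of $A$ by
$$J(A)\equiv I(x_A;y),\qquad v(A)\equiv\operatorname{Var}\big[\mathbb E[y\mid x_A]\big].$$
Logarithms are natural.

**Candidates.** Each factor $j$ has $d$ *candidate* covariates. For individual $i$ they are $x^i_{j,1},\dots,x^i_{j,d}$. All candidates are independent, and those of factor $j$ are distributed as $x_j$.

The vector $c^*\in[d]^k$ of true candidates is uniform and unknown. For a tuple $c$, write $x^i_c=(x^i_{j,c_j})_j$. The outcome $y^i$ is drawn from the law of $y$ given $x_K=x^i_{c^*}$, independently across individuals. A *column* is the vector of sample values of one candidate. Individual $0$ is the target of prediction.

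**The linear model.** The leading example is
$$y=\sum_{j\in K}\sigma_jx_j+\varepsilon,\qquad x_j\sim\mathcal N(0,1),\quad \varepsilon\sim\mathcal N(0,\nu),\quad \nu=1-\sum_j\sigma_j^2>0,$$
with all $\sigma_j>0$. Writing $S(A)=\sum_{j\in A}\sigma_j^2$,
$$v(A)=S(A),\qquad J(A)=-\tfrac12\log\big(1-S(A)\big).$$

### 2.2 Ownership and Communication

The sample consists of finitely many groups $g$ of sizes $n_g$, where $n_g/\log d\to\alpha_g>0$. Let $\alpha=\sum_g\alpha_g$ and $n=\sum_g n_g$. *Block* $(g,j)$ contains all candidates of factor $j$ for the individuals in group $g$. Each block belongs to exactly one firm, and $K_{f,g}$ is the set of factors that firm $f$ holds on group $g$.

Two cases are of special interest. In a *covariate split* there is one group, and firm $f$ holds the factors $K_f$. In a *sample split*, firm $f$ holds all factors on group $f$.

The sample outcomes, the target's covariates, and an unlimited supply of independent random coins are public.

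**Definition 1.** A *conversation* of $B$ bits has at most $B$ steps. At each step, public information and the earlier bits determine a speaker. The speaker broadcasts one bit, an arbitrary measurable function of its data, public information, and the earlier bits. The forecast $\hat y$ is a function of public information and the transcript. The *value* of the conversation is $\operatorname{Var}[y]-\mathbb E(y^0-\hat y)^2$.

Limits are taken as $d\to\infty$. A conversation is *brief* if it uses $d^{o(1)}$ bits. Disclosing all the data to fixed precision takes $d^{1+o(1)}$ bits.

**Assumption 2 (No Ties).** $\alpha\,[J(A')-J(A)]\ne|A'\setminus A|$ whenever $A\subsetneq A'$.

This excludes finitely many values of $\alpha$. I call the others *generic*.

## 3 Inference

Consider first a single agent who sees the factors $\mathcal T_g$ on each group $g$. Call $\mathcal T=(\mathcal T_g)_g$ her *design*.

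**Definition 2.** The *net information* of $A\subseteq K$ and the *search exponent* of factor $j$ are
$$\Phi_{\mathcal T}(A)\equiv\sum_g\alpha_gJ(A\cap\mathcal T_g)-|A|,\qquad e_j(\mathcal T)\equiv\max_A\Phi_{\mathcal T}(A)-\max_{A\ni j}\Phi_{\mathcal T}(A).$$

In units of $\log d$, net information is the evidence that the data provide on $A$, minus the cost of locating its members. The search exponent lies in $[0,1]$. As the proof of Theorem 1 shows, the agent can narrow factor $j$ down to $d^{e_j+o(1)}$ candidates.

**Lemma 1 (House Party Effect).** *The function $J$ is nondecreasing and supermodular. Enlarging a design weakly lowers every search exponent.*

**Lemma 2 (Value of a Design).** *If $\Phi_{\mathcal T}$ has a unique maximizer $A$, the value of the agent's optimal forecast converges to $v(A)$.*

For $a>0$, write $\Phi_a(A)=aJ(A)-|A|$. By supermodularity, its maximizers among the subsets of a set $D$ are closed under union and intersection. For generic $\alpha$, $\Phi_\alpha$ therefore has a unique maximizer $A^*(D)$ among these subsets. A monopolist obtains $v(A^*(K))$.

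## 4 The Value of Fragmented Data

### 4.1 The Exact Value

If all blocks of the factors in $D$ were public, firm $f$ would have the design
$$\mathcal T(f,D)\equiv(K_{f,g}\cup D)_g .$$

**Definition 3.** A set $D$ is *$b$-closed* if $e_j(\mathcal T(f,D))>b$ for every firm $f$ and every $j\notin D$.

Start from $D=\varnothing$, and keep adding any factor $j$ for which some firm has $e_j(\mathcal T(f,D))\le b$. By Lemma 1, this process stays inside every $b$-closed set. It therefore ends at the smallest one, which I denote by $D_b$.

**Theorem 1 (Value of Fragmented Data).** *Under Assumptions 1 and 2, fix any ownership structure and any $b\ge0$, and let $A_b\equiv A^*(D_b)$.*

*(i) Some conversation of $d^{b+o(1)}$ bits identifies $c^*_j$ for all $j\in A_b$ with probability tending to one, and its value converges to $v(A_b)$.*

*(ii) Every conversation of $d^{b+o(1)}$ bits has value at most $v(A_b)+o(1)$.*

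I say that the industry *discovers* $A_b$. The formula separates two tasks. The set $D_b$ contains the factors that can be put on shortlists small enough to share. The set $A_b$ contains those that can then be identified.

The force of the theorem lies in part (ii). One might expect firms to accumulate weak clues over many rounds, each sharpening the other's search. The proof shows that they cannot. Up to vanishing total variation, the transcript can be simulated from public information and the blocks of $D_b$ alone.

### 4.2 Scope and Scale

**Proposition 1 (Covariate Splits).** *Let $\alpha$ be generic. In a covariate split, $A_0=D_0$ is the least Nash equilibrium of the game in which each firm $f$ chooses $A_f\subseteq K_f$ and every firm receives $\Phi_\alpha(\bigcup_fA_f)$.*

This yields a test for merger-specific efficiencies. Relative to brief conversations, a merger of firms $f$ and $h$ leads to new discoveries if and only if some $H\subseteq(K_f\cup K_h)\setminus D_0$ satisfies
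$$\alpha\,[J(D_0\cup H)-J(D_0)]>|H|.$$

**Proposition 2 (Sample Splits).** *In a sample split, let firm 1 have the largest sample, and let $\alpha$ and $\alpha_1$ be generic. Then $A_0$ is the maximizer of $\Phi_{\alpha_1}$, the set that firm 1 discovers alone.*

The contrast has a simple source. When covariates are split, one firm's discovery removes noise for the others, so discoveries can cascade. When the sample is split, the largest firm has already found everything that a smaller one can report.

### 4.3 The Boundaries of the Data Firm

Suppose that every factor matters, meaning that $J(K\setminus\{j\})<J(K)$ for all $j$. Put two factors in the same *cluster* if, for every $a>0$, every maximizer of $\Phi_a$ contains both or neither. Call a covariate split *efficient* if $A_0=A^*(K)$ for every generic $\alpha$.

**Theorem 2 (Natural Boundaries).** *If every factor matters, a covariate split is efficient if and only if each cluster belongs to a single firm.*

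The partition into clusters is thus the unique finest efficient split. Each cluster is a natural monopoly. Complementarities between clusters can be fully exploited through brief conversations.

## 5 Large Samples

Theorem 1 fixes $k$ and takes $n$ proportional to $\log d$. In the linear model, the coordination result needs neither restriction. Let $D_0(a)$ be the smallest $0$-closed set when $\alpha$ is replaced by $a$.

**Theorem 3 (Large Samples).** *Consider the linear model with a covariate split. Fix $\nu>0$ and the number $m$ of firms. Let $n$, $k$, the $\sigma_j$, and the split vary arbitrarily as $d\to\infty$, subject to $k=o(n)$. Put $\alpha=n/\log d$, and suppose that the target's covariates are revealed only after the conversation ends. For every $\epsilon\in(0,1)$:*

*(i) some conversation of $nd^{o(1)}$ bits has value at least $S\big(D_0((1-\epsilon)\alpha)\big)-\epsilon$ for all large $d$;*

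*(ii) every conversation of $nd^{o(1)}$ bits has value at most $S\big(D_0((1+\epsilon)\alpha)\big)+o(1)$.*

The bounds agree up to an arbitrarily small error and an arbitrarily small proportional change in the sample size. The budget allows an unbounded number of rounds in which firms exchange a fitted value for every individual.

## 6 Applications

This section uses the linear model in the regime of Theorem 1.

### 6.1 Natural Monopoly

Order the factors by decreasing variance, and let $S(t)=\sum_{j\le t}\sigma_j^2$.

**Proposition 3 (Hazard-Rate Test).** *Every covariate split is efficient if and only if $\sigma_t^2/(1-S(t-1))$ is nonincreasing in $t$.*

Colla Rizzi (2025) sets diminishing covariate quality against the House Party Effect. These are the numerator and the denominator of the ratio. If unexplained variance decays as $(1+t)^{-p}$, the first force wins and concentration is unnecessary. If variances are equal, the second wins.

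**Proposition 4 (Tipping).** *Let $\sigma_j^2=\sigma^2$ for all $j$, let $\alpha$ be generic, and let the largest firm in a covariate split hold $k_1$ factors. Put $\phi(t)=-\frac\alpha2\log(1-t\sigma^2)-t$, and suppose $\phi(k)>0$. With $d^{b+o(1)}$ bits, the best limiting value is $0$ if $b<b^*$ and $1-\nu$ if $b\ge b^*$, where*
$$b^*=\max\big\{0,\ \min\{-\phi(1),-\phi(k_1)\}\big\}.$$

Take two firms with one factor each, $\nu=0.01$, and $\alpha=1$. A monopolist explains 99% of the variance, while a conversation of $d^{0.65}$ bits explains none. With $\alpha=5/\log(1/\nu)$ and $\nu\to0$, both the monopolist's value and $b^*$ tend to one.

### 6.2 The Cost of a Breakup

**Proposition 5 (Compensating Sample Size).** *Let $\lambda=\log(1/\nu)/(1-\nu)$, and let $\alpha$ and $\alpha'\ge\lambda\alpha$ be generic. Under every covariate split, a brief conversation at $\alpha'$ discovers everything that a monopolist discovers at $\alpha$. No smaller factor works for all linear models with noise variance $\nu$.*

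Thus 39% more observations offset any split of the covariates when $\nu=1/2$. Splitting the sample equally among $m$ firms instead costs a factor $m$, by Proposition 2.

Outside the linear model, no finite factor need suffice. Let $y=x_1x_2$, with independent random signs held by different firms. Then $D_b=\varnothing$ for every $\alpha$ and every $b<1$.

### 6.3 Unknown Coefficients

Following Colla Rizzi (2025), now replace $\sigma_j$ by $\sigma_j\beta_j$, where the $\beta_j$ are unknown independent standard normals. Let $A_b(\beta)$ be the set given by Theorem 1 when $\beta$ is known.

**Proposition 6.** *For every ownership structure and every $b\ge0$, the best limiting value with $d^{b+o(1)}$ bits is $\mathbb E\sum_{j\in A_b(\beta)}\sigma_j^2\beta_j^2$.*

## 7 Conclusion

In sparse prediction, economies of scope do not by themselves make data a natural monopoly. Concentration is needed when several covariates can only be discovered together. Theorem 1 measures the resulting loss and the communication needed to remove it, and Theorem 2 identifies the covariates that must share an owner.

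The results are asymptotic, and they assume independent candidates and disjoint ownership. They do not cover the dense case $d=1$. The impossibility results also apply to strategic or computationally limited firms, but the protocols that attain the bounds assume cooperation and unrestricted local computation.

## A Proofs

### A.1 Proof of Lemma 1

By independence, for $j\notin A$,
$$J(A\cup\{j\})-J(A)=I(x_j;y\mid x_A)=I(x_j;y,x_A).$$
This is nonnegative and nondecreasing in $A$, which proves the first claim.

Let $\mathcal T_g\subseteq\mathcal T'_g$ for all $g$. Let $A$ maximize $\Phi_{\mathcal T}$ among sets containing $j$, and let $A'$ maximize $\Phi_{\mathcal T'}$. Monotonicity and supermodularity, applied group by group, give the middle inequality in
$$-e_j(\mathcal T')\ge\Phi_{\mathcal T'}(A\cup A')-\Phi_{\mathcal T'}(A')\ge\Phi_{\mathcal T}(A)-\Phi_{\mathcal T}(A\cap A')\ge-e_j(\mathcal T).\qquad\square$$

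### A.2 Proof of Lemma 2

Let $r_A$ be the density of $(x_A,y)$ relative to the product of the laws of $x_A$ and $y$. Integrating $x_j$ out of $r_A$ gives $r_{A\setminus\{j\}}$, and $\mathbb E\log r_A=J(A)$.

Let $\mathbb P_0$ be the law under which $c^*$, the covariates, and the sample outcomes $\mathbf y$ are independent, with their true marginals. Define
$$L_{\mathcal T,A}(c)=\prod_g\prod_{i\in g}r_{A\cap\mathcal T_g}(x^i_c,y^i),\qquad L_{\mathcal T}=L_{\mathcal T,K},\qquad Z_{\mathcal T}=d^{-k}\sum_cL_{\mathcal T}(c).$$
The agent's posterior is $d^{-k}L_{\mathcal T}(c)/Z_{\mathcal T}$. By the law of large numbers,
$$L_{\mathcal T,A}(c^*)=d^{\Phi_{\mathcal T}(A)+|A|+o_P(1)}.\tag{1}$$

Let $Z_{\mathcal T}(A)$ be the part of $Z_{\mathcal T}$ that comes from tuples agreeing with $c^*$ exactly on $A$. There are at most $d^{k-|A|}$ such tuples. Given $c^*$, $\mathbf y$, and the true columns, each has expected likelihood $L_{\mathcal T,A}(c^*)$. Markov's inequality gives
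$$Z_{\mathcal T}(A)\le d^{\Phi_{\mathcal T}(A)+o_P(1)}.\tag{2}$$

Next, $Z^A=d^{|A|-k}\sum_{c:\,c_A=c^*_A}L_{\mathcal T}(c)$ is the density of $c_A^*$ and the agent's data relative to $\mathbb P_0$. Hence $\mathbb E[L_{\mathcal T,A}(c^*)/Z^A]\le1$. Since $Z_{\mathcal T}\ge d^{-|A|}Z^A$ for every $A$, Markov's inequality and (1) give
$$Z_{\mathcal T}\ge d^{\max\Phi_{\mathcal T}-o_P(1)}.\tag{3}$$

Let $F(x_K)=\mathbb E[y\mid x_K]$, and draw $c$ from the posterior. The optimal forecast has value
$$\mathbb E[F(x^0_c)F(x^0_{c^*})]=\mathbb E\,v(\{j:c_j=c^*_j\}).$$
By (2) and (3), this agreement set equals the unique maximizer with probability tending to one. $\square$

### A.3 Proof of Theorem 1

**Part (i).** Fix a small $\epsilon>0$. Round each covariate to finitely many values, and compute likelihoods for the rounded covariates. Along refining partitions that generate the Borel sets, $J$ and $v$ converge to their unrounded values. We may therefore assume that each search exponent and each $v(A)$ changes by less than $\epsilon$, and that $A_b$ remains the unique maximizer on subsets of $D_b$.

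For a design $\mathcal T$, call $c\in[d]^A$ *plausible* if
$$L_{\mathcal T,A}(c)\ge d^{\Phi_{\mathcal T}(A)+|A|-\epsilon}.$$
By (1), $c^*_A$ is plausible with probability tending to one. The computation behind (2) shows that the number of plausible tuples agreeing with $c^*$ exactly on $A'\subseteq A$ is at most
$$d^{\Phi_{\mathcal T}(A')-\Phi_{\mathcal T}(A)+\epsilon+o_P(1)}.\tag{4}$$

Follow the process that defines $D_b$. Suppose that each factor in the current set $D$ has a shortlist containing its true candidate, and that the shortlisted columns are public. Let $j$ be the next factor, added through firm $f$. Take $\mathcal T=\mathcal T(f,D)$, and let $A$ maximize $\Phi_{\mathcal T}$ among sets containing $j$.

Firm $f$ can test every tuple whose coordinates in $D$ are shortlisted. It posts the $j$-th coordinates of the plausible ones. With probability tending to one, this list contains $c_j^*$ and, by (4), has at most $d^{b+3\epsilon}$ entries. Truncate it if it is longer. All firms then disclose their rounded entries of the listed columns, at a cost of $O(\log d)$ bits per column.

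Once $D=D_b$, test the shortlisted tuples with $A=A_b$ and $\mathcal T_g=D_b$ for all $g$. For small $\epsilon$, (4) shows that only the true tuple is plausible, with probability tending to one. Forecast with the conditional mean of $y$ given the rounded covariates so identified. This forecast is bounded, and its limiting value is at least $v(A_b)-\epsilon$. Let $\epsilon\to0$ slowly with $d$.

**Part (ii).** Put $D=D_b$. If $D=K$, Lemma 2 gives the result, so assume otherwise. Let $\Omega$ consist of all public information and all blocks of the factors in $D$. Define three kinds of transcript:

- $M$ is the actual transcript.
- $M^0$ is the transcript when every firm replaces its entries for factors outside $D$ by fresh independent draws.
- $M^f$ is the transcript when every firm except $f$ does so.

Let $z_f$ be firm $f$'s entries in the true columns outside $D$.

*Step 1: It suffices to consider one firm at a time.* Condition on $c^*$, $\Omega$, and all the $z_f$. The firms' remaining entries are then independent.

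A transcript $\mu$ occurs exactly when each firm's input lies in a set $E_{f,\mu}$ determined by $\mu$ and $\Omega$. Let $p_f(\mu)$ be the probability of this set for a fresh input, and $q_f(\mu)$ its conditional probability for the actual input. The conditional laws of $M$, $M^0$, and $M^f$ are $\prod_hq_h$, $\prod_hp_h$, and $q_f\prod_{h\ne f}p_h$.

Replacing each $q_h$ by $\min(p_h,q_h)$ and telescoping gives
$$\Big(\prod_hp_h-\prod_hq_h\Big)_+\le\sum_f(p_f-q_f)_+\prod_{h\ne f}p_h .$$
Sum over $\mu$ and take expectations. With $\mathrm{TV}$ denoting total variation distance,
$$\mathrm{TV}\big((c^*,\Omega,M),(c^*,\Omega,M^0)\big)\le\sum_f\mathrm{TV}\big((c^*,\Omega,z_f,M^f),(c^*,\Omega,z_f,M^0)\big).\tag{5}$$

*Step 2: The true columns carry little weight.* Fix $f$, write $\mathcal T=\mathcal T(f,D)$, and let $\mathcal D$ be the design with the factors $D$ on every group. Condition on $\Omega$ and on the other firms' fresh draws.

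Let $X$ be firm $f$'s data outside $D$, and let $\gamma$ be its unconditional product law. The transcript is now a function $\mathsf M(X)$ with at most $2^B$ values. Relative to counting measure times $\gamma$, the pair $(c^*,X)$ has density
$$w(c)=d^{-k}L_{\mathcal T}(c)/Z_{\mathcal D}.$$
This depends on $X$ only through the columns $X_c$ selected by $c$.

Since $D$ is $b$-closed, we can choose $b<b'<b''<\min_{j\notin D}e_j(\mathcal T)$. Put $N=\lceil d^{b'}\rceil$ and $\theta=d^{-b''}$. Call a candidate $(j,u)$ with $j\notin D$ *heavy* if $\sum_{c:\,c_j=u}w(c)>\theta$.

All maximizers of $\Phi_{\mathcal T}$ are subsets of $D$, and on such sets $\Phi_{\mathcal T}=\Phi_{\mathcal D}$. By (2) and (3), for $j\notin D$,
$$\sum_{c:\,c_j=c_j^*}w(c)=\frac{\sum_{A\ni j}Z_{\mathcal T}(A)}{Z_{\mathcal D}}\le d^{-e_j(\mathcal T)+o_P(1)}.$$
Hence the conditional probability $\pi$ that some true candidate is heavy satisfies $\mathbb E\pi\to0$.

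*Step 3: A short message cannot convey dispersed weight.* Take any test $\psi(c,z,\mu)\in[0,1]$, and set
$$G_\mu(X)=\sum_cw(c)\,\psi(c,X_c,\mu),\qquad \bar G_\mu=\mathbb E_\gamma G_\mu\le1 .$$
Then
$$\mathbb E\,\psi(c^*,z_f,M^f)=\mathbb E_\gamma G_{\mathsf M},\qquad \mathbb E\,\psi(c^*,z_f,M^0)=\mathbb E_\gamma\bar G_{\mathsf M}.$$
Let $\tilde G_\mu$ omit the tuples that contain a heavy candidate. Then $\mathbb E_\gamma[G_{\mathsf M}-\tilde G_{\mathsf M}]\le\pi$.

Call two tuples *disjoint* if they differ in every coordinate outside $D$. Given fewer than $N$ tuples without heavy candidates, the tuples that fail to be disjoint from all of them have total weight at most $Nk\theta$. Choosing tuples one at a time therefore gives
$$(\tilde G_\mu-Nk\theta)_+^N\le\sum_{\substack{c^1,\dots,c^N\\ \text{pairwise disjoint}}}\ \prod_{l=1}^Nw(c^l)\,\psi(c^l,X_{c^l},\mu).$$
Disjoint tuples use independent columns under $\gamma$. The right side thus has expectation at most $\bar G_\mu^N$.

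Let $R=\max_\mu(\tilde G_\mu-Nk\theta)_+/\bar G_\mu$, with $0/0=0$. Then $\mathbb E_\gamma R^N\le2^B$, so Jensen's inequality gives $\mathbb E_\gamma\max(R,1)\le2^{(B+1)/N}$. Since $\tilde G_{\mathsf M}\le Nk\theta+R\,\bar G_{\mathsf M}$ and $\bar G_{\mathsf M}\le1$,
$$\mathbb E_\gamma[G_{\mathsf M}-\bar G_{\mathsf M}]\le\pi+Nk\theta+2^{(B+1)/N}-1 .$$
This bound is uniform in $\psi$, and its expectation tends to zero. Every term on the right of (5) therefore vanishes.

*Step 4: From total variation to value.* The transcript $M^0$ is a function of $\Omega$ and independent noise. By Lemma 2 for $\mathcal D$, the best forecast based on $(\Omega,M^0)$ has value $v(A_b)+o(1)$.

The target's outcome is generated from $c^*$ and the target's covariates, which belong to $\Omega$. So (5) implies that $(y^0,\Omega,M)$ and $(y^0,\Omega,M^0)$ are $o(1)$ apart in total variation. If $y^0$ is clipped to a bounded interval, the two minimum mean squared errors differ by $o(1)$. Clipping changes the square root of each by at most the $L^2$ clipping error, which can be made arbitrarily small. $\square$

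### A.4 Proofs of Propositions 1 and 2 and Theorem 2

Call $D$ *self-supporting at $a$* if it maximizes $\Phi_a$ among its own subsets. It is then self-supporting at every larger $a$. By supermodularity, such a set satisfies
$$a\,[J(A\cup D)-J(A)]\ge|D\setminus A|\qquad\text{for every }A.\tag{6}$$

In a covariate split, define an *ascent* as follows. From a self-supporting set $D$, choose a firm $f$ and move to the largest maximizer of $\Phi_a$ on subsets of $D\cup K_f$. Repeat until no firm changes the set.

Each new set is self-supporting, and it contains $D$ by (6). The added factors belong to $f$, and they are exactly the $j\notin D$ with $e_j(\mathcal T(f,D))=0$. An ascent never lowers $\Phi_a$ and ends at a Nash equilibrium. From $\varnothing$, it ends at $D_0(a)$. None of this requires $a$ to be generic.

**Proof of Proposition 1.** The set $D_0$ is a self-supporting equilibrium, so $A_0=D_0$. Suppose that an equilibrium $A$ contains one set of the ascent from $\varnothing$, and let $D'$ be the next. Then $D'\setminus A$ belongs to one firm. By (6) and genericity, adding it is strictly profitable unless it is empty. By induction, $D_0\subseteq A$. $\square$

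**Proof of Proposition 2.** Let $C$ maximize $\Phi_{\alpha_1}$. Firm 1 has search exponent zero for every $j\in C$, so $C\subseteq D_0$.

Let $\mathcal T=\mathcal T(f,C)$ for any $f$, and let $A\not\subseteq C$. Then
$$\begin{aligned}\Phi_{\mathcal T}(A)-\Phi_{\mathcal T}(A\cap C)&=\alpha_f[J(A)-J(A\cap C)]-|A\setminus C|\\&\le\Phi_{\alpha_1}(A\cup C)-\Phi_{\alpha_1}(C)<0 .\end{aligned}$$
Thus $C$ is $0$-closed, and $D_0=C$. Since $C$ is self-supporting at $\alpha\ge\alpha_1$, we have $A_0=C$. $\square$

**Proof of Theorem 2.** Let $\mathcal M$ be the family of sets that maximize $\Phi_a$ for some $a>0$. By (6), every maximizer at $a$ lies inside every maximizer at $a'>a$. Hence $\mathcal M$ is a lattice. It contains $\varnothing$ and, because every factor matters, $K$.

Take a maximal chain in $\mathcal M$. If some $A\in\mathcal M$ cut the difference $C'\setminus C$ of two consecutive members, then $C\cup(A\cap C')$ would lie strictly between them. The differences are therefore exactly the clusters.

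*Sufficiency.* Suppose that no cluster is cut, and fix a generic $\alpha$. The set $A^*(K)$ is comparable with every member of $\mathcal M$, so it lies on the chain. It and the members below it are self-supporting at $\alpha$.

Let $C\subset C'\subseteq A^*(K)$ be consecutive, with $C\subseteq D_0$. Then $C'\setminus D_0$ belongs to one firm, so (6) and genericity force it to be empty. By induction, $A^*(K)\subseteq D_0$. The reverse inclusion holds because $A^*(K)$ is an equilibrium.

*Necessity.* Suppose that the split is efficient. Let $C^-$ and $C^+$ be the maximizers just below and just above a nongeneric value $a$. Both maximize $\Phi_a$. Each cluster lies in $C^+\setminus C^-$ for one such $a$.

Choose a generic $\alpha>a$ so close to $a$ that $C^+=A^*(K)$ and that $\Phi_\alpha(A)\ge\Phi_\alpha(C^-)$ holds only for maximizers of $\Phi_a$. Run an ascent at $\alpha$ from $C^-$. Every set it visits belongs to $\mathcal M$, so each step adds whole clusters, all held by one firm. It ends at an equilibrium, which contains $D_0=C^+$. Hence every cluster in $C^+\setminus C^-$ has a single owner. $\square$

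### A.5 Proof of Theorem 3

For a base set $A$ and $H\subseteq K\setminus A$, write $\Delta(H)=J(A\cup H)-J(A)$. Then $\Delta(H)=\varphi(S(H))$, where
$$\varphi(s)=-\tfrac12\log\Big(1-\frac{s}{1-S(A)}\Big).$$
In particular, $\Delta(H)\ge S(H)/2$.

Suppose that all firms but one together hold at most $\eta$ of the variance $S(H)$. Then
$$\Delta(H)\le(1+\eta/\nu)\sum_f\Delta(H\cap K_f).\tag{7}$$
To see this, add the firms' parts one at a time, with the exceptional firm last. Then use $\varphi'(s+s_0)\le(1+s_0/\nu)\varphi'(s)$, which holds whenever $s+s_0\le S(K\setminus A)$.

**Part (i).** Put $a=(1-\epsilon/2)\alpha$, $a'=(1-\epsilon)\alpha$, $\eta=\epsilon\nu/4$, and $\zeta=\epsilon\eta/(16m)$.

*The protocol.* A *fit* selects one candidate for each factor in some set. Let $A$ be the factors it gets right and $W$ those it gets wrong. Let $\mathrm{RSS}$ be its mean squared residual in the sample, using the coefficients $\sigma_j$. Define the observable score
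$$Q=-\tfrac12\log\max(\mathrm{RSS},\nu/2)-(|A|+|W|)/a .$$

Start from the empty fit. As long as some firm can raise $Q$ by more than $\zeta$ by changing its own part, one such firm makes its best change. It announces the new residual vector with error $o(\sqrt n)$, which affects all scores by $o(1)$. At the end, the firms announce the fit.

The score starts near zero and is bounded above. With probability tending to one, there are therefore $O(1)$ moves, the residuals have norm $O(\sqrt n)$, and the final fit has $O(\alpha)$ candidates. So $nd^{o(1)}$ bits suffice. If the budget is exceeded, forecast zero.

*Two uniform bounds.* With probability tending to one, uniformly over fits,
$$-\tfrac12\log\mathrm{RSS}\le J(A)+(1+o(1))|W|/\alpha+o(1),\tag{8}$$
$$\mathrm{RSS}=1-S(A)+S(W)+o(1)\quad\text{whenever }|W|/\alpha=o(1).\tag{9}$$
Both follow from union bounds. There are at most $3^k=e^{o(n)}$ pairs $(A,W)$, with at most $d^{|W|}$ fits for each.

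For (9), $\mathrm{RSS}$ is distributed as $(1-S(A)+S(W))\chi_n^2/n$. For (8), the fitted vector of $W$ is isotropic and independent of the residual from $A$. The angle $\vartheta$ between them has $\sin^2\vartheta\sim\mathrm{Beta}(\frac{n-1}2,\frac12)$, so $\mathbb P(\sin\vartheta\le u)\le u^{n-1}$. Subtracting the fitted vector leaves at least a fraction $\sin\vartheta$ of the residual's norm.

*Mistakes remain negligible.* I claim that $|W|/\alpha$ and $S(W)$ are $o(1)$ after each move. Suppose this holds before the move. The mover could have deleted its own wrong candidates from its chosen fit. Comparing the two scores through (8) and (9), and using $1/a\ge(1+\epsilon/2)/\alpha$, gives $|W|/\alpha=o(1)$. The same comparison through (9) then gives $S(W)=o(1)$.

Take the final $A$ as the base set. Since no firm moves, for every firm $f$,
$$\Delta(H)-|H|/a\le\zeta+o(1)\qquad\text{for all }H\subseteq K_f\setminus A.\tag{10}$$

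*The fit nearly contains $D_0(a')$.* Suppose that $S(D_0(a')\setminus A)>\eta$. In the ascent at $a'$ from $\varnothing$, take the first set $D$ for which $H=D\setminus A$ has $S(H)>\eta$. Then (7) applies, and (6) gives $|H|\le a'\Delta(H)$. Therefore
$$\sum_f\Big[\Delta(H\cap K_f)-\frac{|H\cap K_f|}{a}\Big]\ge\Big(\frac1{1+\eta/\nu}-\frac{a'}a\Big)\Delta(H)\ge\frac{\epsilon\eta}8=2m\zeta .$$
This contradicts (10).

A fit has prediction error $1-S(A)+S(W)\le2$. The value is thus at least $S(D_0(a'))-\eta-o(1)$.

**Part (ii).** Fix $\eta\in(0,\epsilon\nu/2)$, and let $D=D_0((1+\epsilon)\alpha)$. Reveal $c^*_D$ and the blocks of $D$, and subtract their contribution from the outcomes. What has been revealed acts as public randomness in the remaining model.

Define $\mathbb P_0$ and the likelihoods $L_H$ as in A.2 for this model, and let $L$ be its full likelihood. Take $D$ as the base set for $\Delta$. Chi-square concentration and $2^k=e^{o(n)}$ give
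$$\max_H|\log L_H(c^*)-n\Delta(H)|=o_P(n).\tag{11}$$

*Step 1: Reduction to lists.* Let $\Pi_j$ be the posterior of $c_j^*$ given public information and the transcript. The value is at most
$$S(D)+\sum_{j\notin D}\sigma_j^2\,\mathbb E\,\Pi_j(c^*_j).$$
At most $k/\eta$ candidates have posterior probability $\eta$ or more. It therefore suffices to prove the following claim, which bounds the value by $S(D)+2\eta+o(1)$:

> For any public final list of at most $k/\eta$ candidates, the true candidates outside $D$ on the list have total variance at most $\eta$, with probability tending to one.

For each $d$, round the covariates, and let the firms redraw them from their conditional laws using public coins. By martingale convergence, sufficiently fine rounding changes the joint law of $c^*$ and the data by $o(1)$ in total variation, and it preserves (11). We may thus assume that the covariates take finitely many values.

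*Step 2: Refining the transcript.* Let $E_f$ be the set of inputs consistent with firm $f$'s messages. Under $\mathbb P_0$, given the transcript and public information, the inputs are independent. Each follows its product law $\gamma_f$ conditioned on $E_f$.

I maintain a set of *exposed* columns, whose values are constant on $E_f$. Call $E_f$ *dense* if every assignment of values to any $t$ unexposed columns has conditional probability at most $2^t$ times its unconditional probability.

After each bit, the speaker restores density as follows. While $E_f$ is not dense, choose a violating assignment with the largest number of columns, and let the firm say whether its input agrees.

- If it does not, remove the agreeing inputs from $E_f$ and repeat.
- If it does, expose those columns. By maximality, the resulting set is dense.

Let $\Gamma=\prod_f\gamma_f(E_f\mid\text{exposed values})\le1$. An original bit multiplies $\Gamma$ by its conditional probability $p$, and $\mathbb E_0\,p^{-1/2}\le2$.

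A restoration that exposes $t$ columns multiplies $\Gamma$ by at least $2^tp$. Here $p$ is the fraction of the mass of $E_f$ that survives the negative answers. Since $\mathbb P_0(p\le u)\le u$, again $\mathbb E_0\,p^{-1/2}\le2$.

Both moment bounds hold conditionally on the past. Hence the total number $U$ of exposed columns satisfies $\mathbb E_0\,2^{U/2}\le4^B$. By (11), $L(c^*)\le e^{Cn}$ with probability tending to one, for a constant $C$. Under the true law, it follows that $U\le4B+4Cn$ with probability tending to one.

*Step 3: Few true columns are ever marked.* Mark columns as they are exposed. At the end, also mark the listed candidates, one firm at a time. With probability tending to one, the number of marks is at most
$$U^*=\lceil4B+4Cn+k/\eta\rceil=nd^{o(1)}.$$

Stop after the first restoration or final marking step at which the set $H$ of marked true factors has $S(H)>\eta$. Each step concerns one firm, so (7) applies. Since $D$ is an equilibrium at $(1+\epsilon)\alpha$,
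$$\frac{\eta n}2\le n\Delta(H)\le\frac{1+\eta/\nu}{1+\epsilon}\,|H|\log d\le(1-\delta)|H|\log d,\qquad\delta\equiv\epsilon/4.\tag{12}$$

Let $H'\subseteq H$ be the exposed true factors. Condition on $c^*$, public information, and the stopped refined transcript. By density, the conditional $\mathbb P_0$-expectation of $L(c^*)$ is at most $2^kL_{H'}(c^*)$.

The quantity $L_{H'}(c^*)$ is determined by the conditioning variables. By (11), it is at most $e^{n\Delta(H)+o(n)}$ except with vanishing true probability.

Under $\mathbb P_0$, the marks are independent of $c^*$. The first $U^*$ marks thus include at least $h$ true candidates with probability at most
$$\binom{U^*}{h}d^{-h}\le\Big(\frac{eU^*}{hd}\Big)^h.$$
By (12), only values $h\ge h_0\equiv\eta n/(2\log d)$ matter. For these, $eU^*/h\le d^{o(1)}$. Changing measure gives
$$\mathbb P(\text{stopping occurs})\le o(1)+2^ke^{o(n)}\sum_{h_0\le h\le k}d^{-(\delta-o(1))h}\longrightarrow0 .$$
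This proves the claim. Let $\eta\to0$. $\square$

### A.6 Proofs for Section 6

**Proof of Proposition 3.** By Theorem 2, every split is efficient exactly when all clusters are singletons. Equivalently, $\mathcal M$ contains a chain with a set of every size.

Among sets of size $t$, the highest information is $J_t=-\frac12\log(1-S(t))$, attained by the first $t$ factors. The chain therefore exists exactly when each $t$ maximizes $aJ_t-t$ for some $a>0$. This holds exactly when $J_t$ is concave. Finally,
$$J_t-J_{t-1}=-\tfrac12\log\Big(1-\frac{\sigma_t^2}{1-S(t-1)}\Big).\qquad\square$$

**Proof of Proposition 4.** The function $\phi$ is convex, with $\phi(0)=0$. In a design with $t$ factors, each of them therefore has search exponent $\max\{0,\min\{-\phi(1),-\phi(t)\}\}$. By Lemma 1, this is nonincreasing in $t$. Factors outside the design have exponent one.

If $b<b^*$, the empty set is $b$-closed. If $b\ge b^*$, the largest firm's factors enter $D_b$, and then so do all the others. Since $\phi(k)>0$, we have $A^*(K)=K$. $\square$

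**Proof of Proposition 5.** Let $C$ maximize $\Phi_\alpha$, let $D=D_0(\alpha')$, and suppose that $H=C\setminus D$ is nonempty. Put $u=S(H)/(1-S(D))\le1-\nu$. By (6) and the convexity of $-\log(1-u)$,
$$|H|\le-\tfrac\alpha2\log(1-u)\le\tfrac{\lambda\alpha}2u .$$
So some $j\in H$ has $\alpha'\sigma_j^2/(2(1-S(D)))\ge1$. Adding $j$ to $D$ strictly raises $\Phi_{\alpha'}$, which contradicts Proposition 1.

For sharpness, take $k$ equal factors, one per firm. The monopolist discovers everything once $\alpha>2k/\log(1/\nu)$. The industry discovers nothing below a threshold asymptotic to $2k/(1-\nu)$. The ratio of these thresholds tends to $\lambda$ as $k\to\infty$. $\square$

**Proof of Proposition 6.** Assumption 2 holds for almost every $\beta$. For the upper bound, apply Theorem 1 conditionally on $\beta$. The conditional value is at most $\sum_j\sigma_j^2\beta_j^2$, so the reverse Fatou lemma applies.

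For the lower bound, fix $\epsilon>0$ and set aside $\lceil\sqrt n\rceil$ individuals. Take a uniformly shifted grid of mesh $1/n$ in $[-n,n]^k$. For each grid point, run the conversation of Theorem 1(i) as if that point were $\beta$, cutting it off at $d^{b+\epsilon}$ bits. This produces $n^{O(1)}=d^{o(1)}$ linear forecasts.

Let $\beta^\circ$ be the grid point nearest to $\beta$. Its law converges to that of $\beta$ in total variation. Whenever $\beta$ lies in the box, the sample laws at $\beta$ and $\beta^\circ$ differ by $O(1/n)$ in relative entropy. By dominated convergence, the run at $\beta^\circ$ identifies the true candidates of $A_b(\beta^\circ)$ with probability tending to one.

On the individuals set aside, each forecast has independent centered Gaussian errors, conditionally on $\beta$, $c^*$, and the other data. The firms disclose the entries needed to evaluate all forecasts, using $n^{O(1)}$ bits. By chi-square concentration and a union bound, the empirically best forecast has mean squared error within a factor $1+o_P(1)$ of the best.

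Clip this forecast at a large constant, so that the failure events contribute $o(1)$ to its error. Finally, let the constant grow and $\epsilon$ shrink slowly with $d$. $\square$
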